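\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{Exact Stability and Renegotiation Proofness in Strictly Competitive and Repeated Bi-Matrix Matching Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a matching game, each matched pair earns its payoffs by playing a two-player game. For zero-sum, strictly competitive and infinitely repeated bi-matrix games, Garrido-Lucero and Laraki compute $\eps$-core stable and $\eps$-renegotiation proof allocations in a number of iterations proportional to $1/\eps$. For any mixture of these three classes, we compute an exactly core stable and renegotiation proof allocation of a one-to-many additive separable market in polynomial time. The algorithm also applies to roommates markets with arbitrary quotas, where stable allocations may not exist. Under a no-tie condition, which holds generically, it closes the least number of seats that restores pairwise stability and returns an exactly pairwise stable and renegotiation proof allocation. With ties, deciding existence is NP-hard even for zero-sum games. For arbitrary bi-matrix games in the one-to-many market, we compute an $\eps$-core stable allocation, not necessarily renegotiation proof, in time polynomial in the input size and $\log(1/\eps)$.
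\end{abstract}

\section{Introduction}

The theory of stable matching began with the marriage, college admissions and roommates problems of Gale and Shapley \cite{GS}. The first two are two-sided and always have a solution, while the third may have none. For strict preferences, Irving \cite{Irving} decides in polynomial time whether a roommates instance is solvable, and Tan \cite{Tan91} identifies the odd cycles that obstruct solvability. Irving and Scott \cite{IS} treat the \emph{fixtures} problem, in which roommates have quotas. When preferences have ties, Ronn \cite{Ronn} shows that the question is NP-complete.

Shapley and Shubik \cite{SS} let partners transfer utility, and Demange and Gale \cite{DG} let utility be non-linear in the transfer. Exact algorithms for two-sided markets with piecewise linear utilities are given by D\"utting, Henzinger and Weber \cite{DHW} and by Balkanski, En and Faenza \cite{BEF}, who also review earlier work of Alkan. Without two sides, the transferable case is solved by linear programming \cite{BKPW,EK01}. Alkan and Tuncay \cite{AT} describe the solutions of roommates markets with continuous, decreasing utility frontiers.

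A market without a stable outcome can be repaired by removing agents or changing quotas. For strict preferences this is studied by Tan \cite{Tan90}, Glitzner and Manlove \cite{GM} and Glitzner \cite{Glitzner}. For transferable utility, Koh and Sanit\`a \cite{KS} compute a smallest set of agents to remove, and Sanit\`a and Verberk \cite{SV} compute a smallest reduction of quotas.

In the \emph{matching games} of Garrido-Lucero and Laraki \cite{GL1}, the terms of a partnership are a strategy profile of a two-player game. This gives a refinement that the models above lack: a stable allocation is \emph{renegotiation proof} if every profitable unilateral change of strategy destroys stability. In \cite{GL2}, the same authors study a one-to-many additive separable submodel and a roommates submodel. Their main algorithmic result computes $\eps$-stable and $\eps$-renegotiation proof allocations when the games are zero-sum, strictly competitive or infinitely repeated bi-matrix games.

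That result leaves three questions. First, its iteration bounds are the payoff range divided by $\eps$, so they are not polynomial in the bit length of the data and do not yield exact solutions. Second, the roommates part rests on the market procedure of \cite{AT}, whose analysis, as \cite[Section 8]{GL2} observes, is only given for quasi-linear utilities. Third, no polynomial bound is obtained for other bi-matrix games, because of a quadratic subproblem.

\medskip
\noindent\textbf{Contributions}. We work with an arbitrary graph and arbitrary quotas, which covers both submodels.
\begin{enumerate}
\item For any mixture of the three classes of games, we turn any pairwise stable allocation with rational payoffs into an exactly renegotiation proof one, with the same matching, in polynomial time (Theorem \ref{thm:reneg}). In the additive separable submodel, this leads to a polynomial algorithm for an exactly core stable and renegotiation proof allocation (Theorem \ref{thm:exact}).
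\item For the same games on any graph, and in the absence of ties, we compute in polynomial time a smallest change of quotas that admits a pairwise stable allocation, together with such an allocation that is renegotiation proof (Theorem \ref{thm:exact}). This decides existence in the roommates submodel. It contains optimal repair under strict preferences and under transferable utility as special cases. With ties, existence is NP-hard already for zero-sum games (Theorem \ref{thm:hard}).
\item For arbitrary bi-matrix games, we compute $\eps$-pairwise stable allocations in time polynomial in the input size and $\log(1/\eps)$ (Theorem \ref{thm:approx}). No quota changes in a two-sided market. On other graphs, the change is no larger than the one needed for stability with margin $\eps$. We do not claim renegotiation proofness in this generality.
\end{enumerate}

We use one recent result as a black box: the polynomial algorithm of Fan and Kim \cite{FK} for fixed points of $\ell_1$-nonexpansive maps (see also \cite{L1}). Viewing stable matchings as fixed points of nonexpansive maps goes back, in the discrete case, to Feder \cite{Feder} and Subramanian \cite{Sub}. In view of \cite{BEF,DHW}, what is new in the two-sided part of item 1 is renegotiation proofness rather than exact stability alone.

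\medskip
\noindent\textbf{Outline}. Section \ref{sec:model} gives the model and states the two main theorems. Section \ref{sec:clearing} computes a fractional solution of the market and derives an allocation from it. Section \ref{sec:roommates} proves that the resulting change of quotas is optimal, and that ties make the problem hard. Section \ref{sec:reneg} gives the exact renegotiation process. Section \ref{sec:conclusions} concludes.

\section{Network matching games}\label{sec:model}

\subsection{Mathematical model}

\begin{definition}
A \textbf{network matching game} $\Gamma$ consists of a simple graph $(V,E)$ on $n$ agents, quotas $q_i\in\{0,\dots,n\}$, and a two-player game $G_e$ for each edge $e$. Each $G_e$ is given by rational matrices $(A_e,B_e)$. It is either played once in mixed strategies, or repeated infinitely often with undiscounted average payoffs. We write $L$ for the bit length of $\Gamma$.
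\end{definition}

Agent $i$ has $q_i$ \emph{seats}. She chooses a separate strategy against each partner and adds up her payoffs. A vacant seat pays $0$. For an agent of quota one, this amounts to subtracting her individually rational payoff (IRP) from all her payoffs. For a hospital it is the convention used for blocking pairs in \cite[Section 3.4]{GL2}, and an empty hospital gets $0$.

The \textbf{additive separable submodel} is the case of a bipartite graph between doctors, of quota one, and hospitals. The \textbf{roommates submodel} is the case $q\equiv1$. Lowering a quota by one is called \emph{closing a seat}. For roommates it means removing an agent.

Let $P_e\subseteq\R^2$ be the compact set of payoff pairs of $G_e$, and let $F_e=P_e-\R^2_+$. A point lies in $\Int F_e$ exactly when some point of $P_e$ is strictly larger in both coordinates. The maximal points of $F_e$ are called \textbf{efficient}. For $u\in\R^V$ and $e=ij$ we write $u_e=(u_i,u_j)$. For $x\in\R^E$ we write $x(i)=\sum_{e\ni i}x_e$. We put $\one=(1,1)$, and we fix an integer $M\ge1$, of polynomial bit length, bounding all payoffs in absolute value.

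\begin{definition}
A game $G_e$ is \textbf{polygonal} if it is zero-sum, strictly competitive or infinitely repeated. The matching game $\Gamma$ is polygonal if all its games are.
\end{definition}

A bi-matrix game is strictly competitive exactly when $B_e$ is obtained from $A_e$ by a decreasing affine map \cite{ADP}. So in all three cases $P_e$ is the convex hull of the pure payoff pairs. In a repeated game, an efficient point has the form $p=\lambda z+(1-\lambda)z'$ for two pure payoff pairs $z,z'$. Its \emph{standard path} plays the profile of $z$ at the stages $t$ with $\lfloor t\lambda\rfloor>\lfloor(t-1)\lambda\rfloor$, and the profile of $z'$ at the other stages. The total payoff of the first $t$ stages then stays within a constant of $tp$. We output paths in this compact form.

\begin{definition}
An \textbf{allocation} $\pi$ is a set $\mu\subseteq E$, identified with its incidence vector, such that $\mu(i)\le q_i$ for all $i$, together with a strategy profile of $G_e$ for each $e\in\mu$. The payoffs of $e=ij$ are denoted $p_e=(p_{e,i},p_{e,j})$. Agent $i$ is \textbf{full} if $\mu(i)=q_i$. Her \textbf{threshold} is
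\[
\theta_i=\min\{p_{e,i}:e\in\mu,\ e\ni i\}\ \text{ if she is full},\qquad \theta_i=0\ \text{ otherwise},
\]
with $\min\emptyset=+\infty$.
\end{definition}

\subsection{Core stability and renegotiation proofness}

\begin{definition}
Let $\eps\ge0$. An allocation is \textbf{$\eps$-pairwise stable} if
\begin{itemize}
\item[(P1)] $p_e\ge-\eps\one$ for all $e\in\mu$;
\item[(P2)] $p_e+\eps\one\notin\Int F_e$ for all $e\in\mu$;
\item[(P3)] $\theta_e+\eps\one\notin\Int F_e$ for all $e\notin\mu$.
\end{itemize}
We omit $\eps$ when it is $0$. A pairwise stable allocation has \textbf{margin} $\gamma>0$ if $p_e\ge\gamma\one$ for all $e\in\mu$ and $\theta_e-\gamma\one\notin F_e$ for all $e\notin\mu$.
\end{definition}

Conditions (P2) and (P3) exclude the blocking pairs of \cite{GL2}. Condition (P1) is individual rationality seat by seat. It reflects that a hospital can replace a doctor by the empty doctor, as in the reservation payoffs of \cite[Section 5]{GL2}.

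For roommates, core stability and pairwise stability are the same notion. In the additive separable submodel, an allocation is \textbf{$\eps$-core stable} if every total payoff is at least $-\eps$, and no hospital $h$ and set $I$ of at most $q_h$ doctors can all gain more than $\eps$ by matching together. The next statement is a quantitative form of a result in \cite[Section 3.4]{GL2}.

\begin{proposition}\label{prop:core}
In the additive separable submodel, every $\eps$-pairwise stable allocation is $n\eps$-core stable.
\end{proposition}

\begin{proof}
Total payoffs are at least $-n\eps$ by (P1). Suppose all doctors of $I$ gain more than $n\eps$ with $h$. By (P2), each retained doctor brings $h$ at most $\eps$ more than before. By (P3), each newcomer brings at most $\theta_h+\eps$. If $h$ is not full, then $\theta_h=0$. If $h$ is full, each newcomer can be paired with a distinct dismissed doctor, who brought at least $\theta_h$. Any other dismissal gains at most $\eps$ by (P1). Hence $h$ gains at most $n\eps$.
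\end{proof}

For an edge $f=jk$, let $\psi_{f,j}(b)=\sup\{a:(a,b)\in\Int F_f\}$, where $a$ is the coordinate of $j$ and $\sup\emptyset=-\infty$. Thus $(a,b)\notin\Int F_f$ if and only if $a\ge\psi_{f,j}(b)$. The \textbf{reservation payoff} of $j$ is
\[
\rho_j=\max\Bigl\{0,\ \max_{f=jk\notin\mu}\psi_{f,j}(\theta_k)\Bigr\}.
\]
In a pairwise stable allocation $\theta_j\ge\rho_j$. Since the graph is simple, $\rho_j$ does not depend on what is played in any partnership of $j$.

\begin{definition}\label{def:rp}
A pairwise stable allocation is \textbf{renegotiation proof} if, for each $e=ij\in\mu$, every profitable unilateral deviation of $i$ in $G_e$ gives $j$ strictly less than $\rho_j$, and likewise with $i$ and $j$ exchanged.
\end{definition}

In a repeated game this is read in the uniform sense of \cite[Appendix A]{GL2}. For each $\gamma>0$ and all sufficiently large $K$, a deviation that raises the expected $K$-stage average of $i$ by more than $\gamma$ must put that of $j$ below $\rho_j$.

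Definition \ref{def:rp} is the constrained Nash equilibrium form of renegotiation proofness. It implies that a profitable deviation destroys pairwise stability. Indeed, let $a<\rho_j$ be the new payoff of $j$. If $a<0$, then (P1) fails. Otherwise $\rho_j>0$, so $j$ is full, and (P3) fails on the edge that attains $\rho_j$.

\subsection{Ties}

Let $\Gamma$ be polygonal. The \textbf{cap} $c_{e,i}$ is the largest payoff of $i$ in $G_e$. It is \textbf{binding} if some point of $P_e$ gives $c_{e,i}$ to $i$ and a positive payoff to her partner. At a binding cap the partner could afford to concede more, but the game does not allow it. The following condition is in the spirit of the non-degeneracy used by Eriksson and Karlander \cite{EK00} for two-sided markets.

\begin{definition}
A \textbf{chain} is a walk $i_0,e_1,i_1,\dots,e_m,i_m$, with $0\le m\le2n$, together with numbers $a_0,\dots,a_m\ge0$ such that giving $a_{l-1}$ to $i_{l-1}$ and $a_l$ to $i_l$ is efficient in $G_{e_l}$ for every $l$. It is a \textbf{tie} if $a_0$ is a binding cap $c_{e,i_0}$ of an edge $e$ outside the walk, and one of the following holds:
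\begin{itemize}
\item[(T1)] $a_m=0$;
\item[(T2)] $a_m$ is a binding cap $c_{f,i_m}$, where $f$ is outside the walk and $(f,i_m)\ne(e,i_0)$;
\item[(T3)] $m$ is odd, $i_m=i_0$ and $a_m=a_0$.
\end{itemize}
\end{definition}

\begin{example}
If no cap is binding, there are no ties. This covers transferable utility, and more generally polygonal games in which each partner reaches her best payoff only when the other gets at most her IRP.
\end{example}

\begin{example}
Suppose each game has one strategy per player, and each agent's payoffs with her possible partners are distinct and non-zero. This is the fixtures problem with strict preferences. A tie would give $i_0$ two equal payoffs or a zero payoff, so there is none.
\end{example}

\begin{example}
Suppose all games are zero-sum before the IRPs are subtracted. On that scale $a_l=-a_{l-1}$ along a chain. So there are no ties if the $2|E|$ numbers $|\max A_e|$ and $|\min A_e|$ are distinct, non-zero, and different from the absolute values of the IRPs.
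\end{example}

\begin{example}
Take any polygonal $\Gamma$ and add a constant $t_{e,i}$ to all payoffs of $i$ in $G_e$. There are no ties for $t$ outside a finite union of hyperplanes. To see this, fix the walk, the edges $e$ and $f$, and all constants except $t_{e,i_0}$. Then $a_m$ is a strictly monotone partial function of $a_0$, decreasing when $m$ is odd. So each of (T1)--(T3) holds for at most one value of $t_{e,i_0}$. The vectors $t$ that produce a tie therefore form a finite union of sets that are defined by linear inequalities and have empty interior.
\end{example}

\subsection{Complexity results}

The rest of the article proves the following two theorems. In both, $q'$ ranges over all non-negative integer vectors, so the comparison allows quotas to be raised as well as lowered.

\begin{theorem}[Exact complexity]\label{thm:exact}
Let $\Gamma$ be polygonal. In time polynomial in $L$ one can compute quotas $q^*\le q$, and a pairwise stable and renegotiation proof allocation for $q^*$, such that:
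\begin{enumerate}
\item $\|q-q^*\|_1\le n/3$, and $q^*=q$ if the graph is bipartite;
\item if $\Gamma$ has no ties, then $\|q-q^*\|_1\le\|q-q'\|_1$ for every $q'$ that admits a pairwise stable allocation.
\end{enumerate}
In the additive separable submodel, with or without ties, the output is core stable and renegotiation proof for the original quotas. On any graph, if there are no ties, $q^*=q$ exactly when $\Gamma$ has a pairwise stable allocation.
\end{theorem}

\begin{theorem}[Arbitrary bi-matrix games]\label{thm:approx}
Let $\Gamma$ be any network matching game and let $\eps\in(0,1)$. In time polynomial in $L$ and $\log(1/\eps)$ one can compute quotas $q^*\le q$, and an $\eps$-pairwise stable allocation for $q^*$, such that:
\begin{enumerate}
\item $\|q-q^*\|_1\le n/3$, and $q^*=q$ if the graph is bipartite;
\item $\|q-q^*\|_1\le\|q-q'\|_1$ for every $q'$ that admits a pairwise stable allocation with margin $\eps$.
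\end{enumerate}
In the additive separable submodel, an $\eps$-core stable allocation can be computed within the same bound.
\end{theorem}

\section{Clearing bi-matrix matching games}\label{sec:clearing}

We first allow fractional partnerships and look for thresholds at which the market clears. For $\eta\ge0$ and $u\in\R^V_+$, let $X_\eta(u)$ be the set of $x\in[0,1]^E$ such that, for all $e$,
\begin{equation}\label{eq:box}
x_e>0\ \Longrightarrow\ u_e-\eta\one\in F_e,\qquad\quad
x_e<1\ \Longrightarrow\ u_e+\eta\one\notin\Int F_e.
\end{equation}
This is a product of sets, each equal to $\{0\}$, $\{1\}$ or $[0,1]$. The \textbf{defect} of $x$ is $\delta_u(x)=\sum_i\delta_i(x(i))$, where
\[
\delta_i(d)=|d-q_i|\ \text{ if }u_i>0,\qquad\quad\delta_i(d)=\max\{d-q_i,0\}\ \text{ if }u_i=0.
\]

\begin{definition}
The pair $(x,u)$ is \textbf{$\eta$-clearing} for $q$ if $x\in X_\eta(u)$ and $\delta_u(x)=0$.
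\end{definition}

Zero defect means that $x(i)\le q_i$ for all $i$, with equality whenever $u_i>0$.

\subsection{Computing clearing pairs}

\begin{proposition}\label{prop:clearing}
For any $\Gamma$ and any $\eta=2^{-b}$ with $b\in\mathbb N$, an $\eta$-clearing pair can be computed in time polynomial in $L$ and $b$. If $\Gamma$ is polygonal, a $0$-clearing pair can be computed in time polynomial in $L$.
\end{proposition}

The proof uses the case $p=1$ of the main result of \cite{FK}, and two lemmas.

\begin{theorem}[Fan and Kim \cite{FK}]\label{thm:FK}
Let $T:[0,1]^n\to[0,1]^n$ satisfy $\|T(v)-T(v')\|_1\le\|v-v'\|_1$ for all $v,v'$, and suppose $T$ can be evaluated at rational points in polynomial time. A rational point $v$ with $\|T(v)-v\|_1\le\eps$ can be computed deterministically in time polynomial in $n$, $\log(1/\eps)$ and the cost of evaluating $T$.
\end{theorem}

\begin{lemma}\label{lem:oracle}
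For any edge $e$ and rational $z\in\R^2$, one can decide in polynomial time whether $z\in F_e$. If so, a rational profile with payoffs at least $z-\eta\one$ can be computed in time polynomial in the data and $\log(1/\eta)$.
\end{lemma}

\begin{proof}
For a repeated game, use linear programming and a standard path. For a game played once, take a mixed profile $(\xi,\zeta)$. With $\zeta$ fixed, the available payoff pairs form the convex hull of one point of the plane per row. Every point of this hull is weakly dominated by a point on a segment between two of these points. So $\xi$ can be replaced by a strategy that uses at most two rows, without lowering either payoff. The same argument then reduces $\zeta$ to at most two columns.

Thus $z\in F_e$ if and only if, for some two rows and two columns, a system of two quadratic inequalities has a solution in $[0,1]^2$. There are polynomially many such systems. With the number of variables and the degrees fixed, solvability is decided in polynomial time, and a solution is approximated to any number of bits in polynomial time \cite{BPR}. An error of $\eta/(4M)$ in each of the two probabilities changes the payoffs by at most $\eta$.
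\end{proof}

\begin{remark}
The subproblem $\max\{\xi A\zeta:\xi B\zeta\ge c\}$ over two simplices is described as NP-hard in \cite[Section 6.4]{GL2}. General quadratically constrained programs are NP-hard, but Lemma \ref{lem:oracle} puts the decision version of this one in P.
\end{remark}

The second lemma is the classical half-integrality argument for fractional matchings \cite{Balinski}.

\begin{lemma}\label{lem:round}
For every $z\in X_\eta(u)$ there is $z'\in X_\eta(u)$ with the following properties. It agrees with $z$ wherever $z$ is integral. Its fractional edges have value $1/2$ and form vertex-disjoint odd cycles. Its defect is an integer and is at most $\delta_u(z)$. For rational $z$, it can be computed in polynomial time.
\end{lemma}

\begin{proof}
Consider the polytope of vectors in $[0,1]^E$ that agree with $z$ on its integral edges and have degree between $\lfloor z(i)\rfloor$ and $\lceil z(i)\rceil$ at each $i$. It lies in $X_\eta(u)$, and $\delta_u$ is affine on it. Let $z'$ be a vertex minimizing $\delta_u$.

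Take a connected component of the fractional edges of $z'$. Say it has $m$ edges, and $t$ agents $i$ with $z'(i)$ an integer. The degree equations at these agents determine the $m$ values, so $m\le t$. Each of these agents meets at least two fractional edges. Counting incidences shows that the component is a cycle, all of whose agents have integer degree. The cycle is odd, since otherwise its values could be perturbed alternately. Consecutive values add up to $1$, so they all equal $1/2$. All degrees of $z'$ are thus integers, and so is its defect.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:clearing}]
\emph{Approximate pairs.} Put $\omega=\eta/2$ and $\tau=\omega/n$. Let $y_e:\R^2\to[0,1]$ be the bilinear interpolation of the indicator of $F_e$ on the grid $\omega\mathbb Z^2$. It is evaluated with four calls to Lemma \ref{lem:oracle}. In each variable it is non-increasing and $(1/\omega)$-Lipschitz. Looking at the corners of a grid square containing $z$ gives
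\begin{equation}\label{eq:smooth}
y_e(z)>0\ \Longrightarrow\ z-\omega\one\in F_e,\qquad\quad y_e(z)<1\ \Longrightarrow\ z+\omega\one\notin F_e.
\end{equation}
For $v\in[0,M+1]^V$ define
\[
S_i(v)=v_i+\tau\Bigl(\sum_{e\ni i}y_e(v_e)-q_i\Bigr),\qquad T_i(v)=\max\{S_i(v),0\}.
\]
If the sum is positive, then $v_i\le M+\omega$ and $S_i(v)\le M+2\omega\le M+1$. Otherwise $S_i(v)\le v_i$. So $T$ maps the cube to itself.

Raise one coordinate $v_i$ by $t\ge0$. For each $e=ij$, the value $y_e$ falls by some $d_e\in[0,t/\omega]$, so $S_j$ falls by $\tau d_e$. The coordinate $S_i$ rises by $t-\tau\sum_{e\ni i}d_e\ge0$. Hence $S$ moves by exactly $t$ in the $\ell_1$ norm. Changing coordinates one at a time shows that $S$ is $\ell_1$-nonexpansive, and therefore so is $T$.

After rescaling the cube, Theorem \ref{thm:FK} gives $v$ with $\|T(v)-v\|_1\le\tau/2$. Put $u=T(v)$ and $z_e=y_e(v_e)$. Since $|u_i-v_i|\le\omega$, \eqref{eq:smooth} gives $z\in X_\eta(u)$. If $u_i>0$, then $\tau|z(i)-q_i|=|u_i-v_i|$. If $u_i=0$, then $z(i)\le q_i$. So $\delta_u(z)\le1/2$, and Lemma \ref{lem:round} yields $x\in X_\eta(u)$ of defect $0$.

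\emph{Exact pairs.} If $\Gamma$ is polygonal, each $F_e$ is defined by polynomially many inequalities $\alpha\cdot z\le\beta$, with $\alpha\ne0$ and integer coefficients of polynomial length. Let $(x,u)$ be $\eta$-clearing. For each $e$ with $x_e<1$, choose one of these inequalities with $\alpha_e\cdot(u_e+\eta\one)\ge\beta_e$. Consider the linear program
\begin{align*}
\min\ t\quad\text{subject to}\quad&t\ge0,\quad v\ge0,\quad v_i=0\ \text{ if }u_i=0,\\
&\alpha\cdot v_e\le\beta+t\quad\text{for all inequalities of $F_e$, if }x_e>0,\\
&\alpha_e\cdot v_e\ge\beta_e-t\quad\text{if }x_e<1.
\end{align*}
Its value is attained at a vertex. By Cramer's rule, the value is $0$ or at least $2^{-R(L)}$, for a polynomial $R$ that does not depend on $\eta$ or on the choices made. Taking $v=u$ shows that the value is at most $\eta\max\|\alpha\|_1$. So for a suitable $\eta$ of polynomial bit length the value is $0$. An optimal $v$ then has $x\in X_0(v)$. Also $\delta_v(x)=0$, because $v_i>0$ implies $u_i>0$.
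\end{proof}

\subsection{From clearing pairs to allocations}

Given an $\eta$-clearing pair $(x,u)$, let
\[
\kappa=\min\{\delta_u(z):z\in X_\eta(u)\cap\{0,1\}^E\}.
\]

\begin{proposition}\label{prop:alloc}
Suppose that $\eta>0$, or that $\eta=0$ and $\Gamma$ is polygonal. From a rational $\eta$-clearing pair one can compute in polynomial time quotas $q^*\le q$ with $\|q-q^*\|_1=\kappa$, and a $3\eta$-pairwise stable allocation for $q^*$. Moreover $\kappa\le n/3$, and $\kappa=0$ if the graph is bipartite.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:round} to $x$. On each odd cycle, take alternate edges so that one agent loses one unit of degree and the others lose nothing. This adds at most $1$ to the defect per cycle, which proves both bounds on $\kappa$.

Suppose an integral $z\in X_\eta(u)$ has $z(i)>q_i$. As $x(i)\le q_i$, some edge at $i$ has $z_e=1>x_e$. Deleting it keeps $z$ in $X_\eta(u)$. It lowers the defect at $i$ by $1$ and raises the defect at the other end by at most $1$. So in the definition of $\kappa$ we may require $z(i)\le q_i$ for all $i$.

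The defect is then $\sum_{i:u_i>0}(q_i-z(i))$. After fixing the edges whose value is forced, minimizing it is a maximum-weight simple $b$-matching problem, in which an edge weighs its number of ends with $u_i>0$. This is solvable in polynomial time \cite[Chapter 33]{Schrijver}. Let $\mu$ be optimal. Set $q^*_i=\mu(i)$ if $u_i>0$, and $q^*_i=q_i$ otherwise. Then $\|q-q^*\|_1=\kappa$.

It remains to choose a profile for each $e\in\mu$. If $\eta=0$, take a rational efficient point $p_e\ge u_e$; Lemma \ref{lem:target} below provides a profile for it. If $\eta>0$, find by bisection the largest integer $k\ge-1$ with $u_e+k\eta\one\in F_e$. Lemma \ref{lem:oracle} then gives a profile with $p_e\ge u_e+(k-1)\eta\one$.

In both cases $p_e\ge u_e-2\eta\one$ and $p_e+2\eta\one\notin\Int F_e$, which gives (P1) and (P2). An agent who is not full under $q^*$ has $u_i=0$. Hence $\theta_i\ge u_i-2\eta$ for every agent, and (P3) follows from \eqref{eq:box}.
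\end{proof}

\section{Roommates matching games with quotas}\label{sec:roommates}

The number $\kappa$ comes from one particular threshold vector. Other thresholds might allow fewer seats to be closed. The next two results rule this out.

\begin{proposition}\label{prop:notie}
Let $\Gamma$ be polygonal and without ties, and let $(x,u)$ be $0$-clearing for $q$. If $q'$ admits a pairwise stable allocation, then $\kappa\le\|q-q'\|_1$.
\end{proposition}

\begin{proposition}\label{prop:margin}
Let $\Gamma$ be arbitrary, and let $(x,u)$ be $\eta$-clearing for $q$. If $q'$ admits a pairwise stable allocation with margin $\gamma>2\eta$, then $\kappa\le\|q-q'\|_1$.
\end{proposition}

\subsection{Comparing two solutions}

Both proofs sort the agents according to which of two solutions they prefer, as in the decomposition arguments of \cite{AT,DG}. The following lemma makes such a comparison quantitative.

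\begin{lemma}\label{lem:sign}
Let $(x,u)$ be $\eta$-clearing for $q$, and let $\mu\in\{0,1\}^E$. Suppose $\sigma\in\{-1,0,1\}^V$ satisfies:
\begin{itemize}
\item[(S1)] $(\mu_e-x_e)(\sigma_i+\sigma_j)\ge0$ for every edge $e=ij$;
\item[(S2)] $\sigma_i(\mu(i)-x(i))\le|q_i-q'_i|$ if $\sigma_i\ne0$, and $\delta_i(\mu(i))\le|q_i-q'_i|$ if $\sigma_i=0$;
\item[(S3)] the value $\mu_e$ is allowed by \eqref{eq:box} on every edge $e=ij$ with $\sigma_i=\sigma_j=0$.
\end{itemize}
Then $\kappa\le\|q-q'\|_1$.
\end{lemma}

\begin{proof}
Call $e=ij$ \emph{unbalanced} if $\sigma_i+\sigma_j\ne0$. Put $z_e=\mu_e$ if $\sigma_i=\sigma_j=0$, or if $e$ is unbalanced and $x_e$ is fractional. Put $z_e=x_e$ otherwise. By (S3), and because a fractional $x_e$ allows every value, $z\in X_\eta(u)$.

At an agent with $\sigma_i\ne0$, the vector $z$ differs from $x$ only on unbalanced edges with fractional $x_e$. At an agent with $\sigma_i=0$, it differs from $\mu$ only on unbalanced edges with integral $x_e$. An unbalanced edge occurs in these comparisons at no more than $|\sigma_i+\sigma_j|$ of its ends. Each $\delta_i$ is $1$-Lipschitz and $\delta_i(x(i))=0$, so
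\begin{align*}
\delta_u(z)&\le\sum_{i:\sigma_i=0}\delta_i(\mu(i))+\sum_{e=ij}|\mu_e-x_e|\,|\sigma_i+\sigma_j|\\
&=\sum_{i:\sigma_i=0}\delta_i(\mu(i))+\sum_i\sigma_i\bigl(\mu(i)-x(i)\bigr)\ \le\ \|q-q'\|_1.
\end{align*}
The equality uses (S1) and the last inequality uses (S2). Every fractional edge of $z$ joins a sign $+1$ to a sign $-1$, so these edges contain no odd cycle. Lemma \ref{lem:round} therefore turns $z$ into an integral vector without increasing the defect.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:notie}]
We start with a property of the convex sets $F_e$.

\smallskip
$(*)$ \emph{If $z\in F_e$, $z'\notin\Int F_e$, $z\ge z'\ge0$ and $z\ne z'$, then some end $k$ of $e$ has $z_k=z'_k=c_{e,k}$, and this cap is binding.}
\smallskip

Indeed, $z$ cannot exceed $z'$ in both coordinates. So, writing $e=jk$, we have $z_k=z'_k$ and $z_j>z'_j\ge0$. If a point of $F_e$ gave $k$ more than $z_k$, mixing a little of it into $z$ would give a point strictly above $z'$. Hence $z_k=c_{e,k}$, and the cap is binding because $z_j>0$.

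Now take a pairwise stable allocation for $q'$, with matching $\mu$. Let $u'$ be its threshold vector, with $+\infty$ replaced by $M+1$. Then $(\mu,u')$ is $0$-clearing for $q'$. Start with $\sigma_i=\sgn(u_i-u'_i)$, and let $V_0=\{i:u_i=u'_i\}$. We will change $\sigma$ only on $V_0$.

We classify the edges with $x_e\ne\mu_e$. If $x_e>\mu_e$, then $u_e\in F_e$ and $u'_e\notin\Int F_e$, and there are three cases.
\begin{enumerate}
\item Some end has $u_i<u'_i$. Then (S1) holds on $e$ whatever sign the other end receives.
\item The points $u_e$ and $u'_e$ are equal and efficient. We call $e$ \emph{free}.
\item Otherwise $u_e\ge u'_e$, and some $z\in F_e$ has $z\ge u_e$ and $z\ne u'_e$. By $(*)$, some end $k$ has $u_k=u'_k=c_{e,k}$, a binding cap. We choose such an end and call $(e,k)$ an \emph{anchor}.
\end{enumerate}
Edges with $x_e<\mu_e$ are classified in the same way, with $u$ and $u'$ exchanged.

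Consider the connected components of the graph of free edges on $V_0$. Suppose a component contains the agent $k$ of an anchor $(e,k)$. A walk of at most $2n$ free edges from $k$, with the numbers $a_l=u_{i_l}$, is a chain that uses no anchor edge. As there are no ties, the component has no agent with $u_i=0$, by (T1). It has no second anchor, by (T2). It is bipartite, by (T3), since otherwise an odd closed walk of length at most $2n$ would pass through $k$.

Repeat the following step while possible. Take an anchor $(e,k)$ with $e=jk$, $\sigma_j\ne0$ and $\sigma_k=0$. Give the two sides of the component of $k$ opposite signs, so that $\sigma_k=-\sigma_j$. A non-zero sign never changes, and a component can be signed only through its unique anchor. So at the end the two signs add up to $0$ on every free edge and on every anchor edge. This proves (S1).

If $\sigma_i=1$, then $u_i>0$, so $x(i)=q_i$ while $\mu(i)\le q'_i$. If $\sigma_i=-1$, then $u'_i>0$, so $\mu(i)=q'_i$ while $x(i)\le q_i$. If $\sigma_i=0$, then $u_i=u'_i$, so $\mu(i)\le q'_i$ with equality when $u_i>0$. These facts give (S2). Finally, (S3) holds because $u_e=u'_e$ when both ends of $e$ have sign $0$. Lemma \ref{lem:sign} concludes the proof.
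\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:margin}]
Let the allocation have matching $\mu$ and thresholds $\theta$, with $+\infty$ replaced by $M+\gamma+1$. Put $u'_i=\theta_i-\gamma/2>0$ if $i$ is full under $q'$, and $u'_i=0$ otherwise. The margin gives
\[
u'_e+\tfrac\gamma2\one\in F_e\ \text{ for }e\in\mu,\qquad\quad u'_e-\tfrac\gamma2\one\notin F_e\ \text{ for }e\notin\mu.
\]
Let $\sigma_i=\sgn(u_i-u'_i)$ if $u_i\ne u'_i$. Then (S2) holds at $i$ as in the previous proof. If $u_i=u'_i$, choose $\sigma_i\in\{-1,1\}$ with $\sigma_i(\mu(i)-x(i))\le0$. Condition (S3) is vacuous.

It remains to check (S1) on edges whose ends have the same sign. If both signs are $+1$ and $\mu_e=0$, then $u_e\ge u'_e$ gives $u_e-\eta\one\notin F_e$, so $x_e=0$. If both are $-1$ and $\mu_e=1$, then $u_e\le u'_e$ gives $u_e+\eta\one\in\Int F_e$, so $x_e=1$. In the other cases (S1) follows from $0\le x_e\le1$. Lemma \ref{lem:sign} applies.
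\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Take a power of two $\eta\in(\eps/6,\eps/3]$, and apply Propositions \ref{prop:clearing}, \ref{prop:alloc} and \ref{prop:margin}. For $\eps$-core stability, run the algorithm with $\eps/n$ and use Proposition \ref{prop:core}.
\end{proof}

\subsection{Zero-sum roommates with ties}

Unless $\mathrm P=\mathrm{NP}$, the no-tie condition in Theorem \ref{thm:exact} cannot be dropped, even in the smallest of the three classes.

\begin{theorem}\label{thm:hard}
Consider roommates matching games in which every game is zero-sum with one strategy per player, and all payoffs and IRPs are integers in $[-4,4]$. For every $\eps\in[0,1)$, it is NP-hard to distinguish instances that have a core stable allocation from instances that have no $\eps$-core stable allocation.
\end{theorem}

For unrestricted payoff pairs, hardness follows from Ronn's theorem \cite{Ronn}. The point here is that each pair's payoffs must add up to zero. Like the reductions of \cite{MIIMM}, ours starts from maximal matchings.

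\begin{proof}
It is NP-complete to decide whether a graph $H$ on $N$ vertices has a maximal matching with at most $k\le N/2$ edges \cite{YG}. Put $m=N-2k$. The agents are the vertices of $H$ and triples $a_l,b_l,c_l$ for $l=1,\dots,m$. In this proof we do not subtract the IRPs, which all equal $-3$. The payoffs are:
\begin{itemize}
\item $(0,0)$ for two adjacent vertices of $H$;
\item $(2,-2)$ for $(a_l,v)$, where $v$ is any vertex of $H$;
\item $(1,-1)$ for each of $(a_l,b_l)$, $(b_l,c_l)$ and $(c_l,a_l)$;
\item $(4,-4)$, in either order, for every other pair.
\end{itemize}
All data are integers, so $\eps$-stability is the same as stability. In an individually rational allocation, pairs of the last kind are never matched and never block.

Suppose $H$ has a maximal matching with at most $k$ edges. Keep these edges, match the agents $a_l$ with $m$ uncovered vertices, and match $b_l$ with $c_l$. The agents $a_l$ and $b_l$ cannot improve in a pair of the first three kinds. Every edge of $H$ has an end that already gets $0$. So no pair blocks.

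Conversely, take a stable allocation. If some $a_l$ is not matched with a vertex of $H$, then a member of her triple is single. That member and her predecessor in the cyclic order $a_l,b_l,c_l$ form a blocking pair. So every $a_l$ is matched with a vertex of $H$, and at most $k$ edges of $H$ are used. These edges form a maximal matching, because two adjacent uncovered vertices would each get at most $-2$ and would block.
\end{proof}

In particular, an efficient existence test for the roommates submodel of \cite{GL2} needs some assumption on the games, such as the unbounded frontiers of \cite{AT} or the absence of ties.

\section{Renegotiation proofness}\label{sec:reneg}

This section proves the following result, for any graph and any quotas.

\begin{theorem}[Exact renegotiation]\label{thm:reneg}
Let $\Gamma$ be polygonal, with or without ties. From any pairwise stable allocation with rational payoffs, one can compute in polynomial time a pairwise stable and renegotiation proof allocation with the same matching.
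\end{theorem}

The process of \cite{GL1,GL2} repeatedly moves each couple to a constrained Nash equilibrium for its current reservation payoffs. With $\eps=0$ it need not stop.

\begin{example}
Take doctors $d_1,d_2$ and hospitals $h_1,h_2$, all of quota one. In every game the doctor alone chooses $s\in[0,1]$ and gets $1-s$. The hospital gets $s$ in the pairs $d_1h_1$ and $d_2h_2$, and $s/2$ in the other two. Match $d_1h_1$ and $d_2h_2$, with $s_1=s_2=1$. The hospitals' reservation payoffs are $s_2/2$ and $s_1/2$. The updates $s_1\leftarrow s_2/2$ and $s_2\leftarrow s_1/2$ keep both numbers positive forever. The only renegotiation proof choice for this matching is $s_1=s_2=0$.
\end{example}

\subsection{Constrained Nash equilibria}

We first reduce each game to a single \emph{target} point on its efficient frontier. The profiles below adapt the constrained equilibria of \cite{GL1,GL2} and the folk theorem \cite{AS}.

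\begin{lemma}\label{lem:target}
In a polygonal game one can compute in polynomial time an efficient point $w$ with the following property. Given a rational efficient point $p$, one can compute in polynomial time a profile with payoffs $p$ at which no player $i$ with $p_i\ge w_i$ has a profitable deviation.
\end{lemma}

\begin{proof}
\emph{Strictly competitive games.} Let $i$ be the row player, with matrix $A$. Let $(\xi^*,\zeta^*)$ be optimal strategies of the zero-sum game $A$, and let $w$ be their payoff pair. Every point of the payoff set is efficient. For $p=w$, use $(\xi^*,\zeta^*)$.

Suppose $p_i<w_i$. Move along the segment from a pure row containing the smallest entry of $A$ to $\xi^*$. The smallest coordinate of $\xi A$ changes continuously from $\min A\le p_i$ to $w_i$. A linear program in one variable finds the first point $\xi$ at which all coordinates are at least $p_i$. Some column then gives exactly $p_i$, and this column is a best response to $\xi$. The case $p_i>w_i$ is symmetric.

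\emph{Repeated games.} Compute the two minmax levels and the punishing strategies by linear programming. A Nash equilibrium of the stage game gives each player at least her minmax level. So some feasible points weakly dominate both levels. Let $w$ maximize the sum of payoffs among them. It is efficient.

Given $p$, the players follow its standard path, and the first player to leave the path is held to her minmax level forever. If $p_i\ge w_i$, any strategy of $i$ earns an expected total of at most $Kp_i+O(1)$ in $K$ stages. Following the path earns at least $Kp_i-O(1)$. The constants depend neither on $K$ nor on the strategy, so her average gain is $O(1/K)$.
\end{proof}

\subsection{Renegotiation process}

Fix a pairwise stable allocation with matching $\mu$. Replace each $p_e$ by an efficient point that weakly dominates it. No threshold falls, so stability is preserved.

Let $w_e$ be the target of $e\in\mu$. If $p_e\ne w_e$, one partner strictly prefers $w_e$ to $p_e$, and the other strictly prefers $p_e$. Call the second partner the \emph{conceder} $j(e)$. If $p_e=w_e$, choose $j(e)$ arbitrarily. We parametrize the efficient points between $p_e$ and $w_e$ by the conceder's payoff
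\[
s_e\in J_e=[\,w_{e,j(e)},\ p_{e,j(e)}\,].
\]
Her partner's payoff is a continuous, strictly decreasing, piecewise linear function of $s_e$.

Let $\mathcal S\subseteq\prod_{e\in\mu}J_e$ be the set of vectors $s$ that give a pairwise stable allocation. Under (P1), a threshold is the least payoff over an agent's seats, vacant ones included. So $\mathcal S$ is defined by $s\ge0$ and the constraints
\begin{equation}\label{eq:pair}
a\ge\psi_{f,j}(b),
\end{equation}
one for each edge $f=jk\notin\mu$, each seat of $j$, with payoff $a$, and each seat of $k$, with payoff $b$. The set $\mathcal S$ is closed, since \eqref{eq:pair} says that $(a,b)\notin\Int F_f$. It need not be convex. We therefore optimize over one linear region at a time, an idea also used for rent division in \cite{ABR}.

In each $J_e$, mark the endpoints and every value of $s_e$ at which a payoff of $e$ equals a coordinate of a vertex of some $F_f$, $f\in E$. There are polynomially many marks. The marks and the open intervals between them are the \emph{cells} of $J_e$. For $s\in\mathcal S$, let $C(s)$ be the product of the cells containing its coordinates.

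On $C(s)$, every seat payoff is affine. It is either constant or confined to an open interval that contains no vertex coordinate. Hence the right side of each constraint \eqref{eq:pair} is either affine on $C(s)$ or equal to $-\infty$ throughout. Drop the constraints of the second kind. Let $Q(s)$ be the polytope cut out of the closure of $C(s)$ by $s\ge0$ and the remaining affine inequalities. Then
\begin{equation}\label{eq:Q}
\mathcal S\cap C(s)\ \subseteq\ Q(s)\ \subseteq\ \mathcal S.
\end{equation}
Indeed, $Q(s)\cap C(s)=\mathcal S\cap C(s)$ by construction. For any $s'\in Q(s)$, the segment from $s$ to $s'$ lies in $Q(s)\cap C(s)$, except possibly for $s'$ itself. As $\mathcal S$ is closed, $s'\in\mathcal S$.

\begin{algorithm}[ht]
Set $s_e\leftarrow p_{e,j(e)}$ for all $e\in\mu$.

\While{some $e\in\mu$ has $s_e>\max\{w_{e,j(e)},\rho_{j(e)}\}$, with $\rho$ computed at $s$}{
(a) For one such $e$, set $s_e\leftarrow\max\{w_{e,j(e)},\rho_{j(e)}\}$.

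(b) Replace $s$ by a vertex minimizing $\sum_{f\in\mu}s'_f$ over $\{s'\in Q(s):s'\le s\}$.
}
Implement the payoffs of each $e\in\mu$ with the profile of Lemma \ref{lem:target}.
\caption{Exact renegotiation process.}\label{alg:reneg}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:reneg}]
We run Algorithm \ref{alg:reneg}.

\emph{Stability.} Step (a) leaves the conceder at least her reservation payoff, which does not depend on $s_e$, and raises her partner's payoff. So it keeps $s$ in $\mathcal S$. Step (b) does so by \eqref{eq:Q}.

\emph{Number of iterations.} No coordinate ever increases, so the total number of changes of cell is polynomial. Suppose that a step (b) takes $s$ to $s'$, that the next step (a) takes $s'$ to $s''$, and that neither changes any cell. Then $s''\in\mathcal S\cap C(s)\subseteq Q(s)$. Also $s''\le s'\le s$ and $s''\ne s'$. This contradicts the optimality of $s'$. So some cell changes in every two consecutive iterations.

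\emph{Bit length.} The inequalities of $Q(s)$ depend only on $C(s)$ and have polynomial length. In step (a), the new coordinate is an affine function of at most one current coordinate, with coefficients of polynomial length. In step (b), the current point enters only the right side of the linear program. By Cramer's rule, each step multiplies a common denominator of $s$ by an integer whose length is bounded by a fixed polynomial in the input size. All numbers therefore keep polynomial length.

\emph{Renegotiation proofness.} Let $p_e$ now denote the final payoffs of $e=ij$, with conceder $j$. If $p_e=w_e$, neither partner has a profitable deviation. Otherwise $p_{e,j}>w_{e,j}$, so $j$ has none. In this case the stopping rule and stability give $p_{e,j}=\rho_j$. A profitable deviation of $i$ leads to a point of $P_e$ that gives her more than $p_{e,i}$. Since $p_e$ is efficient, that point gives $j$ strictly less than $p_{e,j}=\rho_j$.

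In a repeated game the same argument applies to expected $K$-stage averages. They lie in $P_e$, and on the path they converge to $p_e$. So for large $K$, a gain of more than $\gamma$ puts $i$ above $p_{e,i}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Proposition \ref{prop:clearing} gives a $0$-clearing pair. Proposition \ref{prop:alloc} gives $q^*$, a pairwise stable allocation for $q^*$, and item 1. Proposition \ref{prop:notie} gives item 2. Theorem \ref{thm:reneg}, applied with quotas $q^*$, makes the allocation renegotiation proof. Core stability in the additive separable submodel follows from Proposition \ref{prop:core}.
\end{proof}

Table \ref{tab:summary} collects the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{4.4cm}p{4.4cm}p{6cm}}
\toprule
Setting & Result of \cite{GL2} & This article\\
\midrule
Additive separable, polygonal games & $\eps$-stable and $\eps$-renegotiation proof, $O(M/\eps)$ iterations & Exactly core stable and renegotiation proof, time $\mathrm{poly}(L)$\\[4pt]
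Roommates, polygonal games & Relies on the market procedure of \cite{AT} & Without ties: exact solution and optimal repair, for any quotas, time $\mathrm{poly}(L)$. With ties: NP-hard\\[4pt]
Additive separable, arbitrary bi-matrix games & No polynomial bound & $\eps$-core stable, time $\mathrm{poly}(L,\log(1/\eps))$\\
\bottomrule
\end{tabular}
\caption{Complexity of bi-matrix matching games with $L$ input bits and payoffs bounded by $M$.}\label{tab:summary}
\end{table}

\section{Conclusions}\label{sec:conclusions}

For zero-sum, strictly competitive and infinitely repeated bi-matrix games, we have removed the approximation from the complexity results of \cite{GL2}. In the additive separable submodel, a core stable and renegotiation proof allocation is found in polynomial time. On other graphs the same holds for pairwise stability after closing at most $n/3$ seats, and without ties the number of closed seats is the least possible. For approximate stability alone, no restriction on the bi-matrix games is needed.

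Our running times depend on the bit length of the payoffs, and we leave open whether a strongly polynomial algorithm exists. For arbitrary games played once, constrained Nash equilibria can fail to exist \cite{GL1}. It remains to determine which further classes, for instance potential games, admit renegotiation in time polynomial in $\log(1/\eps)$.

\end{document}
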